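\documentclass{IEEEtran}

\usepackage[nospace]{cite}
\usepackage{mathtools, amssymb}
    \def\le{\leqslant}
    \def\ge{\geqslant}
    \def\EE{\mathbb E}
    \def\PP{\mathbb P}
    \def\RR{\mathbb R}

    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Frequency Coding over Biased Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \boldmath
    A DNA pool can hold a message in the relative frequencies of its
    $4^\ell$ strings.  When the pool is amplified, however, some strings grow
    faster than others.  We ask how much information survives if the
    per-cycle growth factors are iid, have a density bounded above and below
    on an interval, and are unknown to both sender and receiver.  We assume
    symmetric substitution noise $W$ and enough reads, $R$ per string, that
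    the unbiased benchmark $r = \log_4 R + 4^{-\ell} \log_2 \det W$ grows
    linearly in $\ell$.

    Suppose that the reads are split evenly among $T$ fixed cycle counts.
    For $T = 1$, the capacity collapses to $\log_2 \log_2 R + O(1)$ bits per
    string.  For $T \ge 2$, it is $r + c_T s + O(\log \ell)$, where $s =
    \Theta(\sqrt\ell)$ and $c_T$ are explicit.  The constant $c_T$ is negative
    for two rounds, zero for three, and positive from four on.  Thus, for large
    $\ell$, an unknown bias lets the same number of reads deliver more data
    than unbiased amplification does.  Over all nonadaptive schedules with no
    more cycles than reads, the largest gain is $s \sqrt{\ln \ell} +
    O(\sqrt\ell)$ bits per string.  The converses hold at every fixed error
    probability.  The codes are random, and we make no claim about their
    complexity.
\end{abstract}

\section{Introduction}

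    When DNA strands are so short that each of the $n \coloneqq 4^\ell$
    strings is present many times, a pool is described by its frequency vector
    \[
        F\colon \{\mathsf A, \mathsf C, \mathsf G, \mathsf T\}^\ell \to [0, 1].
    \]
    A receiver who takes $N$ reads, or $R \coloneqq N/n$ per string, learns a
    typical frequency to relative precision $1/\sqrt R$.  This suggests a
    capacity of $\log_4 R$ bits per string.  That value was conjectured in
    \cite{ShH22} and proved in \cite{GSW25,TWG25}.

    Sequencing errors lower it.  Let each nucleotide pass through the
    quaternary symmetric channel $V$ with substitution probability $p \in (0,
    3/4)$, and put $W \coloneqq V^{\otimes\ell}$ and $\delta \coloneqq 1 -
    4p/3$.  For a range of parameters, Gerzon, Shomorony, and Weinberger
    \cite{GSW26} achieved about
    \[
        r \coloneqq \log_4 R + \frac1n \log_2 \det W
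        = \log_2 \bigl( \sqrt R \, \delta^{3\ell/4} \bigr)
    \]
    bits per string.  Su, Wang, and Guruswami \cite{SWG26} achieved $(1 -
    o(1)) (r - \ell)$ bits with low complexity by writing on the Fourier
    coefficients of $F$.

    These results assume that the sequencer samples from the vector that the
    sender prepared.  Su et al.\ point out that amplification may break this
    assumption, and leave the effect outside their model
    \cite[Section~II-B]{SWG26}.  If one thermal cycle multiplies the count of
    $X$ by $g(X)$, then after $t$ cycles its frequency is proportional to
    \[ F(X) g(X)^t. \]
    The distortion falls on the very quantity that carries the message.  What
    is the capacity when nobody knows $g$?

    We answer this for growth factors that are iid with a density bounded
    above and below on an interval.  Throughout, $p$ is fixed and $r/\ell$
    tends to a positive constant.  We write $C$ for the largest number of bits
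    per string at a fixed error probability $\varepsilon \in (0, 1)$;
    Section~\ref{sec:back} gives the full model.  If the pool is sequenced
    once, only the order of magnitude of each frequency survives.

    \begin{theorem}[one round]                                \label{thm:one}
        If all reads are taken after a fixed number $t \ge 1$ of cycles, then
        $C = \log_2 \log_2 R + O(1)$.
    \end{theorem}

    Amplification is cheap, so the receiver may instead draw aliquots after
    $t_1 < \dotsb < t_T$ cycles and spend $N/T$ reads on each.  Two such
    \emph{rounds} should be enough to solve for $F$ and $g$.  Further rounds
    turn out to do more than that.

    Here is the heuristic.  Each round measures $n$ Fourier coefficients, and
    one of degree $k$ is measured to $\log_2 (\sqrt R \, \delta^k)$ bits.  Over
    all coefficients, this precision has mean $r$ and standard deviation
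    \[ s \coloneqq \frac{\sqrt{3\ell}}{4} \log_2 \frac1\delta. \]
    Without bias, every round measures the same $n$ numbers.  With bias, the
    rounds measure $Tn$ different functions of $2n$ unknowns.  Sort these
    functions by precision and cut them into $T$ blocks of size $n$.  The
    first two blocks tell how much the receiver learns about $(F, g)$.  The
    first block tells how much it would learn about $g$ if it knew $F$.  By
    the chain rule, \emph{the message gets the second block}.  The degrees are
    nearly Gaussian, so the mean precision of that block exceeds $r$ by
    \[ c_T \coloneqq -T \int_{1/T}^{2/T} \Phi^{-1}(x) \, dx \]
    standard deviations, where $\Phi$ is the standard normal cdf.

    \begin{theorem}[main theorem, several rounds]         \label{thm:several}
        Let $T \ge 2$ and $1 \le t_1 < \dotsb < t_T \le \sqrt\ell$, and split
        the reads evenly among the rounds.  Then
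        \[ C = r + c_T s + O(t_T + \log \ell). \]
    \end{theorem}

    The first few constants are
    \[
        c_2 = -\sqrt{2/\pi}, \quad c_3 = 0, \quad
        c_4 \approx 0.32, \quad c_5 \approx 0.53.
    \]
    A pool without bias carries at most $r + O(\log \ell)$ bits per string
    (Proposition~\ref{pro:unbiased}).  So two rounds restore the first-order
    rate, three rounds restore the $\sqrt\ell$ term, and four rounds beat
    every code for the unbiased pool once $\ell$ is large.  The last theorem
    determines how large this gain can be.

    \begin{theorem}[main theorem, best schedule]             \label{thm:best}
        For every schedule fixed in advance with at most $N$ cycles, with any
        number of rounds and any split of the reads,
        \[ C \le r + s \sqrt{\ln \ell} + O(\sqrt\ell), \]
        even if the receiver is told $g$.  The evenly split schedule $1, 2,
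        \dotsc, \lfloor \sqrt\ell \rfloor$ attains this bound up to
        $O(\sqrt\ell)$ without the receiver being told $g$.
    \end{theorem}

    Several of the ideas have precedents.  The multiplicative model of bias
    appears in \cite{HMG19,MWC19}.  Sequencing at several cycle counts in
    order to fit the bias is a calibration method of Silverman et al.\
    \cite{SBJ21} for microbiome data.  Theorem~\ref{thm:one} is an analogue of
    the double-logarithmic capacity of noncoherent fading channels
    \cite{LaM03}.  Our use of B\'ezout's theorem and of a random Jacobian
    follows work on those channels by Koliander et al.\ \cite{KRD14}; there the
    dimension is fixed, whereas we need bounds that are uniform in $n$.  The
    mechanism behind the gain, a modulation that moves high frequencies into
    the passband, is that of structured illumination microscopy
    \cite{Gus00,MBG12}.  We know of no earlier capacity result for frequency
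    coding under amplification bias.

    Section~\ref{sec:back} states the model.  Section~\ref{sec:one} treats one
    round.  Section~\ref{sec:quant} studies a deterministic stand-in for the
    sequencer, which Section~\ref{sec:several} uses to prove
    Theorem~\ref{thm:several}.  Section~\ref{sec:best} proves
    Theorem~\ref{thm:best}.

\section{Amplification Background}                           \label{sec:back}

\subsection{Bias (Copying)}

    One thermal cycle duplicates most, but not all, copies of a string.  If
    the success rate varies between 90\% and 100\% from string to string, the
    growth factor varies between $1.9$ and $2$.  Only ratios matter, so we
    rescale the growth factors to lie in an interval $[\gamma, 1]$; in this
    example $\gamma = 0.95$.  We assume that a string keeps its growth factor
    throughout one run.  We also assume that there are enough molecules for
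    growth to be deterministic and, as in \cite{SWG26,TaW25}, for $F$ to be any
    probability vector.

\subsection{Mathematical Model}

    Fix $\gamma \in (0, 1)$ and a density on $[\gamma, 1]$ that lies between
    two positive constants.  The $g(X)$ are iid with this density and
    independent of the message.  A \emph{schedule} consists of integers $1 \le
    t_1 < \dotsb < t_T$ and read counts with $\sum_i N_i \le N$.  It is
    \emph{evenly split} if $N_i = \lfloor N/T \rfloor$.  We write $d \coloneqq
    t_T$, so $T \le d$.  Given $(F, g)$, round $i$ returns $N_i$ independent
    samples from
    \begin{equation}
        Q_i \coloneqq \frac{W (F g^{t_i})}{\sum_X F(X) g(X)^{t_i}}. \label{Q}
    \end{equation}
    Products and powers of vectors are entrywise.  Since \eqref{Q} is unchanged
    when $F$ is rescaled, we normalize $F$ as convenient.

    A code is a list of $M$ frequency vectors with a decoder.  Its error
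    probability is averaged over a uniform message, $g$, and the reads.  We let
    $C$ be the largest $n^{-1} \log_2 M$ with error probability at most
    $\varepsilon$.  The length $\ell$ is always taken large enough.  Implicit
    constants may depend on $p$, $\varepsilon$, $\lim r/\ell$, and the density,
    and in Theorem~\ref{thm:one} on $t$.  Note that $N = 2^{\Theta(\ell)}$.

    Each converse begins by \emph{padding} the code: add $\gamma^d / (n N^2)$
    to every entry of every probability vector $F$.  In each round the added
    mass is at most an $N^{-2}$ fraction of the pool.  Padding therefore changes
    the error probability by at most $1/N$.

\subsection{Fourier Coefficients (Reading)}

    As in \cite{SWG26}, we diagonalize $W$ in the orthonormal Hadamard basis.
    Every basis vector $h$ has entries $\pm n^{-1/2}$ and satisfies $Wh =
    \delta^k h$, where $k$ is its \emph{degree}.  The degree $\Lambda$ of a
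    uniformly random basis vector is $\operatorname{Binomial}(\ell, 3/4)$.

    Suppose that $F$ is proportional to $f \in (0, 1]^n$.  Put $a_i \coloneqq f
    g^{t_i}$ and $Z_i \coloneqq n^{-1} \sum_X a_i(X) \le 1$.  The average of $n
    Z_i h(Y)$ over the reads $Y$ of round $i$ has mean $\delta^k \langle h, a_i
    \rangle$ and variance at most $n/N_i$.  The receiver does not know $Z_i$,
    so it tries all $N + 1$ multiples of $1/N$ in $[0, 1]$.  The closest guess
    changes the average by at most $\sqrt n / N$.  For that guess and an evenly
    split schedule,
    \begin{equation}
        \EE \bigl( \text{estimate} - \delta^k \langle h, a_i \rangle \bigr)^2
        \le 6T/R.                                                 \label{mse}
    \end{equation}

\section{Frequency Coding with One Round}                     \label{sec:one}

    In this section we prove Theorem~\ref{thm:one}.  Observe that $\log_2
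    \log_2 R = \log_2 \ell + O(1)$.

\subsection{Sender Side}

    Let $\Gamma \coloneqq 4\gamma^{-t}$ and $q \coloneqq \lfloor c\ell / \log_2
    \Gamma \rfloor$, with $c > 0$ chosen below.  Draw $\lfloor (q/2)^n \rfloor$
    codewords $f$ whose entries are iid and uniform on the geometric
    progression
    \[ 1, \Gamma^{-1}, \dotsc, \Gamma^{-(q-1)}. \]
    The level $\Gamma^{-m}$ puts the entry of $a \coloneqq f g^t$ in
    $[\gamma^t \Gamma^{-m}, \Gamma^{-m}]$.  These $q$ intervals are at least $3
    \cdot 2^{-c\ell}$ apart.

\subsection{Receiver Side}

    Estimate by \eqref{mse} the coefficients of $a$ with $\sqrt R \, \delta^k
    \ge 2^{r/2}$, and set the others to zero.  An estimated coefficient has
    mean squared error at most $6 \cdot 2^{-r}$.  By Hoeffding's inequality,
    only $2^{-\Omega(\ell)} n$ coefficients are dropped.  They have positive
    degree and the entries of $a$ are iid in $[0, 1]$, so each has second moment
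    at most $1$.  The resulting vector $\hat a$ satisfies $\EE \|\hat a - a\|^2
    \le 2^{-3c\ell} n$ for a constant $c > 0$ that does not depend on $q$.

    Round each entry of $\hat a$ to the nearest interval.  The expected number
    of wrong levels is at most $2^{-c\ell} n$, so with probability $1 - o(1)$
    there are at most $n/\ell$ of them.  Over all guesses of $Z_1$, only
    $2^{o(n)}$ words are that close to a rounded word.  The probability that a
    wrong codeword is among them is at most $2^{-n+o(n)}$.  Hence $C \ge \log_2
    \ell - O(1)$.

\subsection{Converse}

    Pad the code and give the decoder the vector $\ln F + t \ln g$, from which
    it can simulate the reads.  This vector lies in a fixed cube of side
    $O(\ell)$.  Given any message, its density is at most $2^{O(n)}$.  So the
    decoder succeeds with probability at most $O(\ell)^n / M$, and $C \le
    \log_2 \ell + O(1)$.  This proves Theorem~\ref{thm:one}.

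\section{The Quantized Pool}                                \label{sec:quant}

    In this section and the next, $T \ge 2$ and $d \le \sqrt\ell$.  We replace
    the sequencer by a device that reports each Fourier coefficient to about
    the precision that sampling allows.

    Let $w \coloneqq r/100$.  For $f \in [2^{-r-w}, 1]^n$, stack the rounds
    into
    \[ a(f, g) \coloneqq (f g^{t_1}, \dotsc, f g^{t_T}) \in \RR^{Tn}. \]
    Placing each Hadamard vector in each round gives an orthonormal basis $h_1,
    \dotsc, h_{Tn}$, which we sort so that the degrees satisfy $k_1 \le \dotsb
    \le k_{Tn}$.  Let $\kappa$ be a scale with $|\log_2 \kappa| = O(d + \log
    \ell)$.  Let $\sigma_j$ be the point of $[2^{r-w}, 2^{r+w}]$ nearest to
    $\kappa \sqrt R \, \delta^{k_j}$, and call $j$ \emph{clipped} if the two
    differ.  By Hoeffding's inequality, only $2^{-\Omega(\ell)} n$ indices are
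    clipped.  The \emph{quantized pool} is
    \[
        U(f, g) \coloneqq
        \bigl( \lfloor \sigma_j \langle h_j, a(f, g) \rangle \rfloor \bigr)
        _{j \le Tn}.
    \]

    For $\nu \in \{1, 2\}$, put $\Sigma_\nu \coloneqq \sum_{j \le \nu n} \log_2
    \sigma_j$.  The average of $k_{n+1}, \dotsc, k_{2n}$ is $T$ times the
    integral over $[1/T, 2/T]$ of the quantile function of $\Lambda$.  By the
    $L^1$ Berry--Esseen theorem \cite{Gol10}, that function is within $O(1)$
    of $3\ell/4 + \sqrt{3\ell} \, \Phi^{-1} / 4$ in $L^1[0, 1]$.  Clipping
    changes each $\log_2 \sigma_j$ by $O(\ell)$.  Therefore
    \begin{equation}
        (\Sigma_2 - \Sigma_1) / n = r + c_T s + O(d + \log \ell). \label{block}
    \end{equation}

    We will show that $U$ holds about $\Sigma_2$ bits, of which about
    $\Sigma_1$ are due to $g$.  To keep track of faint strings, let $b(X)
    \coloneqq \lfloor -\log_2 f(X) \rfloor$ and $|b| \coloneqq \sum_X b(X)$.

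\subsection{Counting the Values}

    We use two standard volume bounds in $\RR^m$.  First, a set of diameter
    $O(\sqrt m)$ meets $2^{O(m)}$ cubes of the integer grid.  Second, if a
    linear map has singular values $\lambda_j$, then a ball of radius $\varrho$
    can be cut into
    \begin{equation}
        2^{O(m)} \prod_{j \le m} \max(1, \lambda_j \varrho / \varrho')
                                                                \label{cover}
    \end{equation}
    parts whose images have diameter at most $\varrho'$.

    \begin{lemma}                                           \label{lem:count}
        (a) For fixed $f$, the vector $U$ takes at most $2^{\Sigma_1 + O(dn)}$
        values.  (b) For fixed $b$, it takes at most $2^{\Sigma_2 - |b| +
        O(dn)}$ values.
    \end{lemma}

    \begin{IEEEproof}
        We start with (b).  Consider one string and write $b$ for $b(X)$.  Its
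        $T$ entries of $a$ are $2^{-b} x z^{t_i}$ with $(x, z) \in [0, 1]^2$.
        For $\eta \le 1$, cut the square into $O(d/\eta)^2$ cells of side at
        most $\eta/(2d)$, and expand about the center of each cell.  In every
        entry, the linear term is at most $\eta 2^{-b}$ and the remainder is at
        most $\eta^2 2^{-b}$.  Choose
        \[
            \eta \coloneqq \begin{cases}
                2^{b-r+w} & \text{if } b \le r/2, \\
                2^{b-r-w} & \text{if } b > r/2.
            \end{cases}
        \]
        In both cases the linear term is at most $2^{w-r}$, the remainder is at
        most $2^{-r-w}$, and the number of cells is at most $O(d^2)
        2^{2(r-w)-b}$.

        Now choose a cell for every string, which can be done in $2^{2n(r-w) -
        |b| + O(dn)}$ ways.  The linear term of $a$ lies in a ball of radius
        $2^{w-r} \sqrt{Tn}$ in a subspace of dimension $2n$.  On this subspace
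        the map $a \mapsto (\sigma_j \langle h_j, a \rangle)_j$ has singular
        values at most $\sigma_1, \dotsc, \sigma_{2n}$.  As $\sigma_j 2^{w-r}
        \ge 1$, \eqref{cover} covers the image by $2^{\Sigma_2 - 2n(r-w) +
        O(n)}$ sets of diameter $\sqrt{Tn}$.  The image of the remainder has
        norm at most $\sqrt{Tn}$, so each set accounts for $2^{O(Tn)}$ values
        of $U$.  Multiplying the three counts gives (b).

        For (a), cut only the variable $z$, with $\eta = 2^{w-r}$ for every
        string.  There are $2^{n(r-w) + O(dn)}$ choices of cells and the
        subspace has dimension $n$.  The rest is the same.
    \end{IEEEproof}

\subsection{The Jacobian}

    For bounds in the other direction, we show that the first $\nu n$
    coefficients are far from functionally dependent.  Write $[P]$ for the
    largest absolute value of a coefficient of a polynomial $P$.

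    \begin{lemma}                                            \label{lem:poly}
        Let $m \ge 1$, let $P \ne 0$ have degree at most $m$, and let $\xi$ be
        distributed as a growth factor.  Then
        \[
            \EE \Bigl( \min_{z \in \mathbb C : |z| = \xi} |P(z)| / [P]
            \Bigr)^{-1/(2m)} = O(1).
        \]
    \end{lemma}

    \begin{IEEEproof}
        Write $|P(z)| = \mu \prod_j |z - z_j| / \max(1, |z_j|)$, where the
        $z_j$ are the roots.  Vieta's formulas give $[P] \le 2^m \mu$.  When
        $|z| = \xi \le 1$, the $j$th factor is at least $\frac12 \min(1, |\xi -
        |z_j||)$.  By H\"older's inequality, the expectation is at most $2
        \sup_x \EE \min(1, |\xi - x|)^{-1/2}$.  This is finite because $\xi$
        has a bounded density.
    \end{IEEEproof}

    We also borrow the van der Waerden bound for mixed discriminants.

    \begin{proposition}[{Gurvits \cite[Theorem~4.1]{Gur06}}]
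                                                          \label{pro:gurvits}
        Let $A_1, \dotsc, A_m$ be positive semidefinite $m \times m$ matrices
        of trace $1$ that sum to the identity.  Then the coefficient of $x_1
        \dotsm x_m$ in $\det \sum_j x_j A_j$ is at least $m!/m^m$.
    \end{proposition}

    Fix $\nu \in \{1, 2\}$ and put $m \coloneqq \nu n$.  In the matrix with
    rows $h_1, \dotsc, h_m$, let $H_X$ be the $m \times T$ block of columns that
    belong to the string $X$.  Let $\phi(z) \coloneqq (z^{t_1}, \dotsc,
    z^{t_T})^\top$, and define the $T \times \nu$ matrix
    \[
        J(z) \coloneqq \begin{cases}
            \phi'(z) & \text{if } \nu = 1, \\
            (\phi(z), \phi'(z)) & \text{if } \nu = 2.
        \end{cases}
    \]
    Let $\Delta$ be the determinant of the matrix obtained by putting the
    blocks $H_X J(g(X))$ side by side.

    \begin{lemma}                                        \label{lem:jacobian}
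        With probability at least $1 - 2^{-n}$, we have $|\Delta| \ge
        2^{-O(dn)}$.
    \end{lemma}

    \begin{IEEEproof}
        We first find a large minor, and then turn it into $\Delta$ one string
        at a time.

        The rows $h_j$ are orthonormal, so $\sum_X H_X H_X^\top = I$.  Every
        row of $H_X$ has one nonzero entry, equal to $\pm n^{-1/2}$, so $H_X
        H_X^\top$ has trace $\nu$.  Apply Proposition~\ref{pro:gurvits} to
        $\nu$ copies of each $H_X H_X^\top / \nu$.  By Cauchy--Binet, the
        coefficient there equals
        \[ \nu^{-m} \sum_{(S_X)} \det \bigl( (H_X S_X)_X \bigr)^2, \]
        where each $S_X$ runs over the $T \times \nu$ matrices whose columns are
        standard basis vectors.  There are $T^m$ terms, so for some choice
        $(S_X)$ the determinant has absolute value at least $(eT)^{-m/2}$.

        Starting from this choice, replace $S_X$ by $J(g(X))$ for one $X$ after
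        another.  Suppose that the current matrix $L$ is invertible and that
        $X$ is next.  Let $B$ consist of the $\nu$ rows of $L^{-1} H_X$ that
        belong to $X$.  Then $B S_X = I$, the matrix $B$ is independent of
        $g(X)$, and the replacement multiplies the determinant by $P(g(X))$,
        where
        \[ P(z) \coloneqq \det (B J(z)). \]
        This polynomial has degree at most $2d$.  We claim that $[P] \ge
        2^{-O(d)}$.

        If $\nu = 1$, then $B\phi$ has coefficient $1$ at some $z^{t_i}$ with
        $t_i \ge 1$, and $P$ is its derivative.  So $[P] \ge 1$.

        If $\nu = 2$, write $B\phi = (\alpha, \beta)^\top$.  Then $P =
        \alpha\beta' - \alpha'\beta = \alpha^2 (\beta/\alpha)'$.  By
        Lemma~\ref{lem:poly}, there is a circle about the origin, of radius in
        $[\gamma, 1]$, on which $2^{-O(d)} [\alpha] \le |\alpha| \le (d+1)
        [\alpha]$.  For $y$ and $z$ on this circle, integration along an arc
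        gives
        \begin{multline*}
            |\alpha(y)\beta(z) - \alpha(z)\beta(y)| \\
            = \Bigl| \alpha(y) \alpha(z) \int_y^z \frac{P}{\alpha^2} \Bigr|
            \le 2^{O(d)} [P].
        \end{multline*}
        Since $B S_X = I$, the polynomial $\alpha(y)\beta(z) -
        \alpha(z)\beta(y)$ has a coefficient equal to $1$.  Cauchy's estimate
        now gives $1 \le \gamma^{-2d} 2^{O(d)} [P]$, which is the claim.

        By the claim and Lemma~\ref{lem:poly}, the conditional expectation of
        $|P(g(X))|^{-1/(4d)}$ is $O(1)$ at every step.  In particular, the
        matrix stays invertible almost surely.  After $n$ steps we have $\EE
        |\Delta|^{-1/(4d)} \le 2^{O(n)}$, and Markov's inequality finishes the
        proof.
    \end{IEEEproof}

\subsection{Typical Values Are Unlikely}

    Let $\PP(u | f)$ be the probability over $g$ that $U(f, g) = u$.  Let
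    $\PP(u)$ be its average over $f$ uniform on $[1/2, 1]^n$.

    \begin{lemma}                                          \label{lem:spread}
        Each of the following holds with probability at least $1 - 2^{1-n}$.
        (a) For any fixed $f$, $\PP(U | f) \le 2^{-\Sigma_1 + |b| + O(dn)}$.
        (b) For $f$ uniform on $[1/2, 1]^n$, $\PP(U) \le 2^{-\Sigma_2 +
        O(dn)}$.
    \end{lemma}

    \begin{IEEEproof}
        View $(\langle h_j, a \rangle)_{j \le m}$ as a function of $g$ in case
        (a), where $\nu = 1$, and of $(f, g)$ in case (b), where $\nu = 2$.  It
        is a polynomial map from $\RR^m$ to itself, of degree at most $d + 1$,
        with Jacobian determinant $\pm \Delta \prod_X f(X)$.  On the event
        $\mathcal E$ of Lemma~\ref{lem:jacobian}, this is at least $2^{-|b| -
        O(dn)}$ in absolute value.  In case (b), $|b| = 0$ almost surely.

        By B\'ezout's theorem, a point has at most $(d+1)^m$ preimages at which
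        the Jacobian determinant is nonzero.  The input has density at most
        $2^{O(n)}$.  The condition $U = u$ confines the output to a box of
        volume $2^{-\Sigma_\nu}$.  Changing variables, we obtain for every $u$
        \[
            \PP \{ U = u \text{ and } \mathcal E \}
            \le \theta \coloneqq 2^{-\Sigma_\nu + |b| + O(dn)}.
        \]
        A value of probability above $2\theta$ thus gets at least half of its
        probability from outside $\mathcal E$.  Such values have total
        probability at most $2^{1-n}$.
    \end{IEEEproof}

\section{Frequency Coding with Several Rounds}            \label{sec:several}

    In this section we prove Theorem~\ref{thm:several}.  Both directions
    compare $\log_2 M$ with $\Sigma_2 - \Sigma_1$, for different scales
    $\kappa$.

\subsection{Sender Side}

    Take $\kappa \coloneqq T^{-1/2}$.  Draw $M$ codewords $f$ independently and
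    uniformly from $[1/2, 1]^n$.  To send $f$, prepare the pool $F \coloneqq f
    / \sum_X f(X)$.

\subsection{Receiver Side}

    The receiver first makes a list of candidates for $U$.  For the closest
    guesses of $Z_1, \dotsc, Z_T$, \eqref{mse} estimates every unclipped
    $\sigma_j \langle h_j, a \rangle$ with mean squared error at most $6$.
    With probability at least $1 - \varepsilon/2$, the vector of errors has
    norm at most $\sqrt{12Tn/\varepsilon}$.  List all grid cubes within this
    distance of the estimate, for all $(N+1)^T$ guesses.  Fill in each clipped
    coordinate in all of its $2^{O(\ell)}$ possible ways.  The list has
    $2^{O(dn)}$ entries.

    Let $\theta_1$ be $2^{-n}$ divided by the bound in
    Lemma~\ref{lem:count}(a), and let $\theta_2$ be the bound in
    Lemma~\ref{lem:spread}(b).  Say that a codeword $f'$ \emph{passes} if some
    listed $u$ satisfies
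    \[ \PP(u | f') \ge \theta_1 \quad\text{and}\quad \PP(u) \le \theta_2. \]
    The receiver outputs the codeword that passes, if it is unique.

\subsection{Error Probability Analysis}

    By the two lemmas, the true codeword and the true $U$ satisfy both
    inequalities with probability $1 - o(1)$.  A wrong codeword $f'$ is
    independent of the list, and $\EE \, \PP(u | f') = \PP(u)$.  By Markov's
    inequality, it passes through a given $u$ with probability at most
    $\theta_2 / \theta_1$.  The error probability is therefore at most
    \[ \varepsilon/2 + o(1) + M 2^{\Sigma_1 - \Sigma_2 + O(dn)}. \]
    Together with \eqref{block}, this proves the lower bound in
    Theorem~\ref{thm:several}.

\subsection{Converse---Tools}

    We will let a genie summarize $(F, g)$ so well that the reads add little.
    The next lemma is a form of the information-spectrum converse
    \cite{VeH94}.  It holds for any law of $g$, including a point mass.

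    \begin{lemma}                                           \label{lem:genie}
        Let $G$ be a function of $(F, g)$ with finitely many values, and let
        $\pi$ be a probability vector on them.  Suppose that
        \begin{equation}
            \sum_i N_i \chi^2(Q_i \| Q_i') \le n                \label{close}
        \end{equation}
        whenever $(F, g)$ and $(F', g')$ give the same value in the support of
        $\pi$.  Then, for every $\theta > 0$, a code of size $M$ succeeds with
        probability at most
        \[
            \PP \{ \PP(G | F) > \theta \pi(G) \} + 2^{-n} + 2^{3n} \theta / M.
        \]
    \end{lemma}

    \begin{IEEEproof}
        For each value $x$ in the support of $\pi$, let $P_x$ be the law of all
        reads under one pair with $G = x$.  By \eqref{close}, the law $P$ under
        any other such pair has $\sum P^2 / P_x \le e^n$.  By convexity, so does
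        the law $P_{F,x}$ of the reads given $F$ and $G = x$.  Hence the
        observed reads $y$ satisfy $P_{F,x}(y) \le 2^{3n} P_x(y)$ except with
        probability $2^{-n}$.  Outside the two exceptional events, the
        probability of $(x, y)$ given $F$ is at most $2^{3n} \theta \pi(x)
        P_x(y)$.  Sum this over the $M$ disjoint decoding regions.
    \end{IEEEproof}

    Checking \eqref{close} needs care.  Sampling noise is smaller where $Q_i$
    is small, and the sender might exploit this.  The next lemma shows that
    sequencing errors keep nearly all entries of $Q_i$ from being very small.
    Write $|a|$ for the sum of the entries of a nonnegative vector $a$.

    \begin{lemma}                                            \label{lem:dark}
        There is a constant $K$ with the following property.  For every set $A$
        of at least $n/\ell^9$ strings, there is a set $D$ of at most $n/\ell^4$
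        strings such that, if $a, a' \ge 1_A$ and $\bigl| |a| - |a'| \bigr| \le
        n$, then
        \[
            n \chi^2 \Bigl( \frac{Wa}{|a|} \Big\| \frac{Wa'}{|a'|} \Bigr)
            \le \ell^K \|y\|^2 + 2^{K\ell} \|1_D y\|^2,
        \]
        where $y \coloneqq W(a - a')$.
    \end{lemma}

    \begin{IEEEproof}
        The divergence is the variance of the likelihood ratio, so it is at
        most the mean squared distance of that ratio from $|a'|/|a|$.  This
        equals
        \[
            \frac{|a'|}{|a|^2} \sum_Y \frac{y(Y)^2}{Wa'(Y)}
            \le \frac{2n}{|A|^2} \sum_Y \frac{y(Y)^2}{W1_A(Y)}.
        \]
        The channel $V$ keeps a letter with probability $\delta$ and otherwise
        resamples it uniformly.  For products of such channels, reverse
        hypercontractivity \cite[Corollary~1.11]{MOS13} states that
        $\|Wv\|_{\tau'} \ge \|v\|_\tau$ for positive $v$ whenever $\tau' < \tau
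        < 1$ and $\delta \le (1-\tau)/(1-\tau')$.  These norms are with respect
        to the uniform probability measure.  Take $\tau = -\tau' =
        (1-\delta)/(1+\delta)$ and let $v$ decrease to $1_A$.  It follows that
        the average of $(W1_A)^{-\tau}$ is at most $n/|A| \le \ell^9$.  So
        \[ D \coloneqq \{ Y : W1_A(Y) < \ell^{-13/\tau} \} \]
        has at most $n/\ell^4$ elements.  On $D$, use $W1_A \ge (p/3)^\ell$.
    \end{IEEEproof}

\subsection{Converse---The Genie}

    Take $\kappa \coloneqq 3 \gamma^{-d} \ell^{K/2}$ and pad the code.  For a
    codeword $F$, let $A$ be the set of its $\lceil n/\ell^4 \rceil$ largest
    entries.  Rescale $F$ so that the smallest of these is $1$.  Then $1 \le F
    \le 2^{O(\ell)}$ on $A$, and $F \le 1$ elsewhere.  Let $f(X)$ be the point
    of $[2^{-r-w}, 1]$ nearest to $F(X)$, and let $D$ be given by
    Lemma~\ref{lem:dark}.

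    The genie announces $b$, $U(f, g)$, and a \emph{note}.  The note contains
    the set $A$.  For every round it also contains the following numbers, each
    rounded down to a multiple of $2^{-K'\ell}$ for a large constant $K'$:
    \begin{itemize}
        \item the entries of $(F - f) g^{t_i}$ on $A$;
        \item the entries of $W(F g^{t_i})$ on $D$;
        \item the sum and the clipped Fourier coefficients of $F g^{t_i}$.
    \end{itemize}
    These are $O(Tn/\ell^4)$ numbers of $O(\ell)$ bits each, so there are
    $2^{O(n)}$ possible notes.

    Consider two pairs with the same announcement, and stack the differences
    $v_i \coloneqq F g^{t_i} - F' g'^{t_i}$ into $v \in \RR^{Tn}$.  Every entry
    of $v$ is within $2^{-r-w}$ of the entry of $a(f, g) - a(f', g')$.  On $A$
    this follows from the note, and elsewhere from $0 \le f - F \le 2^{-r-w}$.
    The two quantized pools agree and $\sigma_j \le 2^{r+w}$, so $\sum_j
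    \sigma_j^2 \langle h_j, v \rangle^2 \le 4Tn$.  The note takes care of the
    clipped indices, and we obtain
    \[ \kappa^2 R \sum_i \|W v_i\|^2 \le 4Tn + 1. \]
    Apply Lemma~\ref{lem:dark} to $\gamma^{-d} F g^{t_i}$ and $\gamma^{-d} F'
    g'^{t_i}$, both of which are at least $1_A$.  For large $K'$, the note
    ensures the condition on the sums and makes the total contribution of $D$
    at most $1$.  Hence
    \[
        \sum_i N_i \chi^2(Q_i \| Q_i')
        \le \frac{\gamma^{-2d} \ell^K}{T \kappa^2} (4Tn + 1) + 1 \le n,
    \]
    which is \eqref{close}.

    Let $\pi$ choose $b$ uniformly from its $O(\ell)^n$ values, then $U$
    uniformly from the values possible for that $b$, and then a compatible note
    uniformly.  By Lemmas \ref{lem:count}(b) and~\ref{lem:spread}(a), with
    probability $1 - o(1)$,
    \[
        \frac{\PP(G | F)}{\pi(G)}
        \le 2^{-\Sigma_1 + |b|} \cdot 2^{\Sigma_2 - |b|}
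        \cdot 2^{O(dn + n \log \ell)}.
    \]
    The term $|b|$ cancels, so the sender gains nothing by making some strings
    faint.  Lemma~\ref{lem:genie} gives $\log_2 M \le \Sigma_2 - \Sigma_1 +
    O(dn + n \log \ell)$.  By \eqref{block}, this completes the proof of
    Theorem~\ref{thm:several}.

\section{Frequency Coding with the Best Schedule}            \label{sec:best}

    In this section we prove Theorem~\ref{thm:best}.  The constant $c_T$ lies
    between $-\Phi^{-1}(2/T)$ and $-\Phi^{-1}(1/T)$, so $c_T = \sqrt{2 \ln T} +
    O(1)$.  Theorem~\ref{thm:several} with $t_i = i$ and $T = \lfloor \sqrt\ell
    \rfloor$ therefore gives the achievability part.  For the converse, we
    show that further rounds are close to linear combinations of a few.

\subsection{Exponentials Have Low Rank}

    \begin{lemma}                                            \label{lem:rank}
        For every integer $m \ge 1$, there is a space $\Psi_m$ of functions on
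        $[\ell^{-4}, \ln(1/\gamma)]$, of dimension $O(m \log \ell)$, that
        approximates every $u \mapsto e^{-tu}$ with $t \ge 0$ uniformly within
        $2^{-m}$.
    \end{lemma}

    \begin{IEEEproof}
        Cover the domain by $O(\log \ell)$ disjoint intervals $(c/2, c]$.  Let
        $\Psi_m$ consist of the functions that are polynomials of degree below
        $m$ on each of them.  On one interval,
        \[
            e^{-tu} = \sum_{j \ge 0} \frac{e^{-tc} (tc)^j}{j!}
            \Bigl( 1 - \frac uc \Bigr)^j.
        \]
        The weights sum to $1$ and $0 \le 1 - u/c \le 1/2$.  So the terms with
        $j \ge m$ contribute at most $2^{-m}$.
    \end{IEEEproof}

\subsection{Converse---The Genie}

    Let $d \le N$.  Pad the code, and round every $\ln F(X)$ to a multiple of
    $N^{-2}$.  This changes the error probability by $O(1/N)$.  Let $B$ be the
    set of the $\lceil n/\ell^4 \rceil$ largest entries of $F$, and rescale so
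    that the smallest of these is $1$.  Each $\ln F(X)$ is now a multiple of
    $N^{-2}$ of size $O(N)$, so it takes $O(\ell)$ bits to describe.

    Put $u \coloneqq -\ln g - \ell^{-4}$ and
    \[
        A \coloneqq \{ X \in B : u(X) \le 0 \}, \quad
        E \coloneqq \{ X : u(X) < \ell^{-4} \}.
    \]
    Each of the two conditions on $u(X)$ has probability $\Theta(\ell^{-4})$.
    Since $g$ is independent of $F$, with probability $1 - o(1)$ we have $|A|
    \ge n/\ell^9$ and $|E| \le n/\ell^3$.  If either bound fails, the genie
    announces a failure, to which $\pi$ gives no mass.

    We now fix $g$ and let the decoder depend on it; at the end we average over
    $g$.  The genie announces $B$ and the entries of $F$ on $B \cup E$, which
    takes $O(n)$ bits.  The remaining entries lie in $[0, 1]$.  If two codewords
    agree on this announcement, their difference $v$ vanishes on $B \cup E$ and
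    has entries in $[-1, 1]$.

    The pool in round $i$ is proportional to $F e^{-t_i u}$, which is at least
    $1_A$.  The two pools differ by $e^{-t_i u} v$, whose entries lie in $[-1,
    1]$.  With $y_i \coloneqq W(e^{-t_i u} v)$, Lemma~\ref{lem:dark} bounds the
    left side of \eqref{close} by the quadratic form
    \[
        \mathcal Q(v) \coloneqq \sum_i \frac{N_i}{n}
        \bigl( \ell^K \|y_i\|^2 + 2^{K\ell} \|1_D y_i\|^2 \bigr).
    \]
    Let $\lambda_j$ be the square roots of its eigenvalues on the vectors that
    vanish on $B \cup E$.  All of them are at most $2^{O(\ell)}$.

    Apply \eqref{cover} with $\varrho = \varrho' = \sqrt n$, and let the genie
    also announce which part contains the remaining entries of $F$.  Then
    \eqref{close} holds.  Let $\pi$ be uniform on the announcements other than
    failure, and let $\theta$ be their number.  By Lemma~\ref{lem:genie}, any
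    bound of the form
    \begin{equation}
        \sum_j \log_2 \max(1, \lambda_j) \le n \beta             \label{goal}
    \end{equation}
    that is uniform in $g$ and $B$ implies $C \le \beta + O(1)$.

\subsection{Converse---Counting Eigenvalues}

    Fix an integer $k \in [0, \ell]$ and a large integer constant $K'$.  Impose
    two families of linear constraints on $v$:
    \begin{itemize}
        \item $\langle h, \psi(u) v \rangle = 0$ for every Hadamard vector $h$
        of degree $j < k$ and every $\psi \in \Psi_m$, where $m = \lceil (k - j)
        \log_2 (1/\delta) \rceil$;
        \item $1_D W(\psi(u) v) = 0$ for every $\psi \in \Psi_{K'\ell}$.
    \end{itemize}
    They cut out a subspace of codimension at most
    \[ m_k \coloneqq O(n \log \ell) \, \EE (k - \Lambda)_+ + O(n/\ell^2). \]
    Let $v$ lie in this subspace.  For $j < k$, Lemma~\ref{lem:rank} shows that
    the degree-$j$ component of $y_i$ has norm at most $\delta^j \delta^{k-j}
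    \|v\|$.  The components of degree at least $k$ together have norm at most
    $\delta^k \|v\|$.  The same lemma gives $\|1_D y_i\| \le 2^{-K'\ell} \|v\|$.
    Therefore
    \[
        \mathcal Q(v) \le \mu_k^2 \|v\|^2, \quad
        \mu_k \coloneqq \ell^{K/2+1} \sqrt R \, \delta^k.
    \]
    By the min-max principle, at most $m_k$ of the $\lambda_j$ exceed $\mu_k$.

    Let $k^* \coloneqq \lfloor 3\ell/4 - \sqrt{3\ell \ln \ell} / 4 \rfloor$, and
    note that $\mu_{k^*} \ge 1$.  Slicing at the levels $\mu_k$, we bound the
    left side of \eqref{goal} by
    \begin{equation}
        n \log_2 \mu_{k^*} + \log_2 \frac1\delta \cdot \sum_{k=1}^{k^*} m_k
        + O(\ell) \, m_0.                                       \label{slice}
    \end{equation}
    The first term is $n (r + s \sqrt{\ln \ell} + O(\log \ell))$ and the last is
    $o(n)$.  For the middle term, put $\zeta \coloneqq 4 \sqrt{(\ln \ell) /
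    (3\ell)}$.  Since $\Lambda$ is binomial with variance $3\ell/16$,
    \[
        \ln \EE e^{\zeta (k^* - \Lambda)}
        \le -\ln \ell + \tfrac12 \ln \ell + O(\ell \zeta^3),
    \]
    and $\ell \zeta^3 = o(1)$.  Using $x^2 \le e^x$ for $x \ge 0$, we get
    \begin{multline*}
        \sum_{k \le k^*} \EE (k - \Lambda)_+
        \le \EE (k^* - \Lambda)_+^2 \\
        \le \zeta^{-2} \, \EE e^{\zeta (k^* - \Lambda)}
        = O(\sqrt\ell / \log \ell).
    \end{multline*}
    The middle term of \eqref{slice} is thus $O(n \sqrt\ell)$.  So \eqref{goal}
    holds with $\beta = r + s \sqrt{\ln \ell} + O(\sqrt\ell)$, and
    Theorem~\ref{thm:best} is proved.

\subsection{The Unbiased Pool}

    The same genie gives the bound that the introduction used for comparison.

    \begin{proposition}                                  \label{pro:unbiased}
        If $g$ is constant and the rest of the model is unchanged, then $C \le r
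        + O(\log \ell)$ for every schedule.
    \end{proposition}

    \begin{IEEEproof}
        All rounds sample from $WF$, so we may take $T = d = 1$.  Repeat the
        derivation of \eqref{goal} with $u = 0$, $A = B$, and $E = \emptyset$.
        Now $\mathcal Q(v)$ is at most $\ell^K R \|Wv\|^2$ plus a form of rank
        at most $n/\ell^4$.  Apart from $n/\ell^4$ values of size
        $2^{O(\ell)}$, the $\lambda_j$ are therefore bounded term by term by the
        eigenvalues of $\ell^{K/2} \sqrt R \, W$.  The logarithms of these
        eigenvalues have average $r + O(\log \ell)$.  By Hoeffding's inequality,
        the negative ones contribute $o(1)$ to the average.  Hence \eqref{goal}
        holds with $\beta = r + O(\log \ell)$.
    \end{IEEEproof}

\section{Conclusion}

    For deeply sampled pools with iid growth factors, the cost of
    amplification bias depends on how the pool is read.  One round loses almost
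    all of the rate, two rounds recover it to first order, and four or more
    exceed the unbiased benchmark set by $\log_2 \det W$.  The best schedule
    gains $s \sqrt{\ln \ell} + O(\sqrt\ell)$ bits per string.

    The gain is a second-order, asymptotic effect.  We have not estimated the
    implicit constants, and they may well outweigh it at practical lengths.
    Three questions remain open: whether a low-complexity code attains the
    constant $c_T$, whether choosing the cycle counts adaptively helps, and what
    happens when a string's growth factor drifts during the run.

\end{document}
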